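# A Short Proof of the Convergence Rate and Asymptotic Normality of Stochastic Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Na and Mahoney (2022) on stochastic sequential quadratic programming (StoSQP) with sketched Newton steps and adaptive stepsizes. We give short proofs of global convergence, asymptotic normality, and the plug-in inference guarantee for inexact solvers, all under weaker hypotheses. The local analysis compares the iterates with one linear recursion driven by i.i.d. noise. It needs no martingale central limit theorem, no law of the iterated logarithm, and no $\sin\Theta$ theorem.

The original theorem cannot be proved in full, because its Berry–Esseen rate is false. We give a counterexample and a corrected bound. For stepsizes of order $t^{-q}$ with $q>2/3$, we prove the almost sure rate from two gradient moments. For $q\le 2/3$ we need a moment of order above $2/q$, which is more than the original statement assumes.

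## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f(x;\xi)]\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$
where $c:\mathbb R^d\to\mathbb R^m$ is deterministic. Na and Mahoney (2022), cited below as [NM], analyzed an adaptive inexact StoSQP method for (1), called AI-StoSQP. Their Theorem 4.14 collects their conclusions on convergence and inference. Our aim is to reach those conclusions by a much shorter route, as far as they are true.

### 1.1 Algorithm and proof sketch

Each iteration draws one sample, approximates a Newton step for the KKT equations by $\tau$ random projections, and moves with any stepsize in $[\beta_t,\beta_t+\chi_t]$. Four observations shorten the analysis.

1. The squared KKT residual is itself an almost supermartingale. This replaces the excursion argument for global convergence.
2. The solver is Lipschitz in the KKT matrix, uniformly over all sketches. This replaces Wedin's theorem and removes an assumption.
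3. The direction computed *at the solution* is i.i.d. over time. The limiting covariance is therefore that of a sum of independent vectors.
4. Truncating the whole step handles sampling, sketching and the random stepsize together in the almost sure rate.

### 1.2 Main results and contributions

The four parts of [NM, Theorem 4.14] fare as follows.

**(a) Global convergence** is proved in full, with a milder requirement on $\tau$.

**(b) The almost sure rate** $O(\sqrt{\beta_t\log(1/\beta_t)}+\chi_t/\beta_t)$ is proved in full for $\beta_t=t^{-q+o(1)}$ with $2/3<q\le1$. Two gradient moments suffice, where [NM] ask for three.

For $1/2<q\le2/3$ **we fall short of the stated hypotheses**. We need a moment of order above $2/q$, such as the fourth moment that [NM] assume in part (d). Example 5.2 shows that the original argument fails in this range. We do not decide whether the literal claim holds there.

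**(c) Asymptotic normality** is proved in full, from two moments and without any assumption on the condition number of the sketch. **The stated Berry–Esseen rate is false** (Example 5.1). We prove a corrected bound under two additional hypotheses.

**(d) Plug-in inference** with error $O(\rho^\tau)$ is proved in full when the solver's contraction factor $\rho$ is positive, from two moments rather than four. For $\rho=0$ the original claim is again false.

### 1.3 Literature review

**Constrained optimization.** The algorithm, the assumptions and the limiting covariance come from [NM], who build on Berahas et al. (2021). Like [NM], we use the merit function of Di Pillo and Grippo (1979) and the theorem of Robbins and Siegmund (1971). A revision appeared as Na and Mahoney (2025). Our numbering and our corrections refer only to the 2022 text. The projector identity in Appendix B.1 is standard in perturbation theory (Stewart, 1977).

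**Unconstrained optimization.** Comparison with a linear recursion, after localizing near the limit, is classical (Chung, 1954; Fabian, 1968; Fort, 2015). Leluc and Portier (2023) treat preconditioned stochastic gradients. Wang, Ye and Na (2026) use exit times and the noise at the solution for sketched Newton methods. They assume strong convexity, deterministic stepsizes, more than two moments, and a bounded expected condition number of the sketch.

The moment threshold $2/q$ is familiar from Pelletier (1998), and our exponential bound is the usual Bernstein argument for martingales (Freedman, 1975). Haque et al. (2026) compare stochastic approximation with an i.i.d.-driven recursion in Wasserstein distance. The covariance error $t^{q-1}$ behind Example 5.1 appears in their work and in Levin et al. (2026). We only draw its consequence for [NM].

**Notation.** Norms are Euclidean or spectral. The letter $C$ denotes a deterministic constant independent of time. Constants in almost sure $O(\cdot)$ statements may be random. We write $P(X)$ for the orthogonal projector onto the range of $X$, and $\ell_t=\log(t+2)$. With $\Phi$ the standard normal distribution function, $d_K(X)=\sup_z|\mathbb P(X\le z)-\Phi(z)|$. A positive sequence $r_t$ has *index* $p$ if $t(1-r_{t-1}/r_t)\to p$.

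**Structure of the paper.** Section 2 describes the method. Sections 3 and 4 state the global and local results, and Section 5 gives two examples. The appendices contain the proofs, which use no result of [NM].

## 2 The AI-StoSQP Framework

Put $y=(x,\lambda)$, $\mathcal L(y)=f(x)+\lambda^Tc(x)$ and $F=\nabla\mathcal L$. Let $G$ be the Jacobian of $c$, and let $F(y;\xi)$ be $F(y)$ with $\nabla f(x;\xi)$ in place of $\nabla f(x)$. From a deterministic $y_0$, the method repeats three steps.

**Step 1: Sample.** Draw $\xi_t$ and compute $\bar g_t=\nabla f(x_t;\xi_t)$ and $\bar H_t=\nabla^2f(x_t;\xi_t)$. With $B_0=I$ and a symmetric regularizer $\Delta_t$ determined by the past, set
$$B_t=\frac1t\sum_{i<t}\Big(\bar H_i+\sum_{j=1}^m(\lambda_i)_j\nabla^2c_j(x_i)\Big)+\Delta_t,\qquad K_t=\begin{pmatrix}B_t&G_t^T\\G_t&0\end{pmatrix}.$$

**Step 2: Sketch.** Draw $\zeta_t=(S_{t,1},\dots,S_{t,\tau})$, i.i.d. copies of a random matrix $S$. Starting from $z=0$, project successively onto the sets $\{z:S_{t,j}^T(K_tz+F(y_t;\xi_t))=0\}$. Each projection multiplies the error by $I-P(K_tS_{t,j})$. The output is therefore
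$$z_t=-M(K_t,\zeta_t)F(y_t;\xi_t),\tag{2}$$
where
$$M(K,\zeta)=(I-\Pi(K,\zeta))K^{-1},\qquad \Pi(K,\zeta)=(I-P(KS_\tau))\cdots(I-P(KS_1)).$$

**Step 3: Move.** Choose any random $\bar\alpha_t\in[\beta_t,\beta_t+\chi_t]$. Set $v_t=\bar\alpha_tz_t$ and $y_{t+1}=y_t+v_t$.

We write $\mathbb E_t$ for expectation given the history before iteration $t$, which determines $y_t$ and $K_t$. The draws $\xi_t$ and $\zeta_t$ have fixed laws and are independent of each other and of that history.

## 3 Global Almost Sure Convergence

### 3.1 Assumptions and preliminary results

**Assumption 3.1.** The iterates lie in a deterministic compact convex set $\mathcal Y=\mathcal X\times\Lambda$. The functions $f,c$ are $C^2$, and on $\mathcal Y$ the Hessian $\nabla^2\mathcal L$ is Lipschitz with norm at most $\Upsilon_u$. Moreover,
$$G_tG_t^T\succeq\gamma_GI,\qquad\|B_t\|\le\Upsilon_B,\qquad x^TB_tx\ge\gamma_{RH}\|x\|^2\ \text{ on }\ker G_t,$$
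with $0<\gamma_G,\gamma_{RH}\le1\le\Upsilon_B,\Upsilon_u$.

**Assumption 3.2.** The estimates $\bar g_t$ and $\bar H_t$ are conditionally unbiased. The following moment conditions are invoked by name:

- $(\mathrm G_p)$: $\mathbb E_t\|\bar g_t-\nabla f(x_t)\|^p\le C$.
- $(\mathrm H)$: $\mathbb E_t\|\bar H_t-\nabla^2f(x_t)\|^2\le C$.
- $(\mathrm H^+)$: $\mathbb EJ(\xi)^2<\infty$, where $J(\xi)=\sup_{x\in\mathcal X}\|\nabla^2f(x;\xi)\|$. This implies $(\mathrm H)$.

**Assumption 3.3.** For some $\gamma_S\in(0,1]$, we have $\mathbb E_tP(K_tS)\succeq\gamma_SI$.

Put $\rho=1-\gamma_S$, $\sigma=1-\rho^\tau$ and $\Upsilon=\Upsilon_B+\Upsilon_u$. **Throughout**, we impose Assumptions 3.1–3.3 with $(\mathrm G_2)$, together with
$$\rho^\tau\le\frac{\gamma_{RH}\gamma_G}{768\,\Upsilon^3},\tag{3}$$
$$\beta_t\text{ has index }\beta\in[-1,-\tfrac12),\qquad t\beta_t\to\tilde\beta\in(0,\infty],\qquad\chi_t\text{ has index }\chi<-1.\tag{4}$$
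Condition (4) gives $\sum\beta_t=\infty$, $\sum(\beta_t^2+\chi_t)<\infty$, $\chi_t=o(\beta_t)$ and $\log(1/\beta_t)\asymp\ell_t$.

**Lemma 3.4 (The solver).** We have $\|K_t^{-1}\|\le C$ and $0\preceq\mathbb E_t\Pi(K_t,\zeta_t)\preceq\rho^\tau I$. Under $(\mathrm G_p)$, $\mathbb E_t\|z_t\|^p\le C$. For every $S$ and all invertible $K,K'$,
$$\|P(KS)-P(K'S)\|\le(\|K^{-1}\|+\|K'^{-1}\|)\,\|K-K'\|.\tag{5}$$

*Proof.* See Appendix B.1. ∎

### 3.2 Almost sure convergence

Define
$$\mathcal L_{\mu,\nu}=\mathcal L+\frac\mu2\|c\|^2+\frac\nu2\|\nabla_x\mathcal L\|^2,\qquad\nu=\frac{\gamma_{RH}}{\Upsilon^2},\quad\mu=\frac{30}{\nu\gamma_G}.$$

**Lemma 3.5 (Descent).** $\nabla\mathcal L_{\mu,\nu}(y_t)^T\,\mathbb E_tz_t\le-\frac\nu8\|F(y_t)\|^2$.

*Proof.* See Appendix B.2. ∎

The local results concern runs that converge to a regular solution.

**Assumption 3.6.** Almost surely $y_t\to y^\star$, a KKT point at which $G$ has full row rank and $\nabla_x^2\mathcal L$ is positive definite on $\ker G$. Also $\|\Delta_t\|\le\omega_t$ for a deterministic sequence $\omega_t\to0$.

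Under this assumption $K^\star=\nabla^2\mathcal L(y^\star)$ is invertible.

**Theorem 3.7 (Global convergence).** Almost surely $\nabla\mathcal L(y_t)\to0$. Under $(\mathrm H)$ and Assumption 3.6, also $K_t\to K^\star$ almost surely.

*Proof.* See Appendix B.3. ∎

## 4 Asymptotic Convergence Rate and Normality

In this section we also impose $(\mathrm H^+)$, Assumption 3.6, and
$$\sigma+\beta/\tilde\beta>0,\qquad\sigma+(\chi-\beta)/\tilde\beta>0.\tag{6}$$
Write $e_t=y_t-y^\star$, $\delta_t=\|e_t\|+\|K_t-K^\star\|$ and $\kappa=\beta/\tilde\beta\in(-1,0]$.

### 4.1 Iteration recursion

Evaluating (2) at the solution leads to
$$\theta_t=-M(K^\star,\zeta_t)F(y^\star;\xi_t),\qquad A=I-\mathbb E\,\Pi(K^\star,\zeta),\qquad\Gamma=\mathbb E\,\theta_t\theta_t^T.$$

**Lemma 4.1.** The $\theta_t$ are i.i.d. and centered, with finite $p$-th moment under $(\mathrm G_p)$. We have $\sigma I\preceq A\preceq I$ and
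$$e_{t+1}=(I-\beta_tA)e_t+\beta_t\theta_t+R_t,\tag{7}$$
where
$$\|\mathbb E_tR_t\|\le C(\beta_t\delta_t\|e_t\|+\chi_t),\qquad\mathbb E_t\|R_t\|^2\le C(\beta_t^2\delta_t^2+\chi_t^2).\tag{8}$$

*Proof.* See Appendix C.1. ∎

### 4.2 Asymptotic rate and normality

Call a positive deterministic sequence $r_t$ *slow* if $r_{t+1}\ge e^{-\sigma'\beta_t}r_t$ for some $\sigma'<\sigma$ and all large $t$. Put $r_t^\star=\sqrt{\beta_t\ell_t}+\chi_t/\beta_t$. The next lemma reduces the rate to a bound on single steps.

**Lemma 4.2.** Let $r_t\ge r_t^\star$ be slow. If almost surely $\|v_t\|\le r_t/\ell_t$ for all large $t$, then $\|e_t\|=O(r_t)$ almost surely.

*Proof.* See Appendix C.2. ∎

**Theorem 4.3 (Almost sure rate).** Suppose that $\beta<-2/3$, or that $(\mathrm G_p)$ holds for some $p>2/|\beta|$. The value $p=4$ always qualifies. Then almost surely, for every $\upsilon>0$,
$$\|e_t\|=O(r_t^\star),\qquad\|K_t-K^\star\|\le O(r_t^\star)+o\Big(\sqrt{\ell_t^{1+\upsilon}/t}\Big)+\omega_t.$$

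*Proof.* See Appendix C.3. ∎

For limits in distribution we add
$$\chi<\tfrac32\beta,\qquad\omega_t\text{ has an index }\omega<0\text{ with }\sigma+(\beta/2+\omega)/\tilde\beta>0.\tag{9}$$
The second condition may be replaced by $\omega_t=0$ for large $t$. Let $\Xi^\star$ be the solution of
$$A\Xi^\star+\Xi^\star A+\kappa\,\Xi^\star=\Gamma.\tag{10}$$
In an eigenbasis of $A$, with eigenvalues $\sigma_k$, this reads $\Xi^\star_{kl}=\Gamma_{kl}/(\sigma_k+\sigma_l+\kappa)$. That is the covariance in [NM, (28)].

**Theorem 4.4 (Asymptotic normality).** Under (9), $e_t/\sqrt{\beta_t}\xrightarrow{d}\mathcal N(0,\Xi^\star)$.

*Proof.* See Appendix C.4. ∎

A rate must account for the covariance $V_t$ of the linear part of (7), given by $V_0=0$ and
$$V_{t+1}=(I-\beta_tA)V_t(I-\beta_tA)+\beta_t^2\Gamma.$$

**Theorem 4.5 (Corrected Berry–Esseen bound).** Assume (9) and $(\mathrm G_3)$. Assume in addition that $\mathbb E\|e_t\|^2=O(\beta_t)$ and $w^T\Gamma w>0$. Then
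$$d_K\Big(\frac{w^Te_t}{\sqrt{\beta_t\,w^T\Xi^\star w}}\Big)=O\Big((\sqrt{\beta_t}+\omega_t)\ell_t+\frac{\chi_t}{\beta_t^{3/2}}+\Big\|\frac{V_t}{\beta_t}-\Xi^\star\Big\|\Big).$$

*Proof.* See Appendix C.5. ∎

The last term is absent from [NM] and cannot be dropped. Our factor on $\omega_t$ is $\ell_t$, where [NM] state $\sqrt{\ell_t}$. No other result depends on Theorem 4.5.

### 4.3 An estimator of the covariance matrix

Let $\hat\Sigma_t$ be the empirical covariance of $\bar g_0,\dots,\bar g_{t-1}$. Put
$$\Xi_t=\frac{K_t^{-1}\operatorname{diag}(\hat\Sigma_t,0)K_t^{-1}}{2+\kappa},\qquad\Omega^\star=\operatorname{Cov}\big((K^\star)^{-1}F(y^\star;\xi)\big).$$

**Theorem 4.6 (Plug-in inference).** Almost surely $\Xi_t\to\Xi_\infty:=\Omega^\star/(2+\kappa)$, and $\|\Xi_\infty-\Xi^\star\|\le6\rho^\tau\|\Omega^\star\|$. If (9) holds and $w^T\Xi^\star w>0$, then
$$\limsup_{t\to\infty}\,d_K\Big(\frac{w^Te_t}{\sqrt{\beta_t\,w^T\Xi_tw}}\Big)\le\frac{6\|\Omega^\star\|\,\|w\|^2}{w^T\Xi^\star w}\,\rho^\tau.$$
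The ratio may be defined arbitrarily when its denominator vanishes.

*Proof.* See Appendix C.6. ∎

### 4.4 Recovering the original theorem

The hypotheses of [NM] imply our standing ones:

- Their (17) says $\rho^\tau\le(\gamma_{RH}\gamma_G)^2/(4096\,\Upsilon^5)$, which implies (3).
- Their (32) and (34) are (4) and (9).
- Their (33) implies (6), because $\chi-\beta>\chi-\beta/2$.

Theorem 3.7 is therefore part (a) of their Theorem 4.14. In the cases it covers, Theorem 4.3 gives both sets of rates in part (b), since $1/t=O(\beta_t)$. Theorem 4.4 is the normality claim in part (c). When $\rho>0$, every term in the bound of part (d) other than $O(\rho^\tau)$ tends to zero, so Theorem 4.6 gives that bound.

## 5 Examples

**Example 5.1 (The original Berry–Esseen rate fails).** Let $\xi$ be uniform on $\{\pm1\}$, and take
$$f(x;\xi)=\tfrac12(x_1-\xi)^2+\tfrac12x_2^2,\qquad c(x)=x_2.$$
Choose $S=I$, $\Delta_t=0$, $y_0=0$, $\bar\alpha_t=\beta_t=(t+1)^{-q}$ and $\chi_t=\beta_t^2$, with $q=0.9$. Only the first coordinate $X_t$ moves, and
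$$X_{t+1}=(1-\beta_t)X_t+\beta_t\xi_t\in[-1,1].$$
Theorem 3.7 gives $X_t\to0$. Every hypothesis of [NM, Theorem 4.14] holds, with $\rho=0$ and $\Xi^\star_{11}=1/2$. For the first coordinate, its parts (c) and (d) both assert an error $O(t^{-0.45}\log t)$.

Put $W_t=\operatorname{Var}X_t-\beta_t/2$. Then
$$W_{t+1}=(1-\beta_t)^2W_t+\tfrac12(\beta_t-\beta_{t+1}+\beta_t^3)=(1-\beta_t)^2W_t+(q/2+o(1))\beta_t/t.$$
Hence $a_t=|W_t-q/(4t)|$ satisfies $a_{t+1}\le(1-\beta_t)a_t+o(\beta_t/t)$, and Lemma A.1(c) gives $W_t\sim q/(4t)$. The variance of $X_t/\sqrt{\beta_t/2}$ is thus $1+(q/2+o(1))t^{-0.1}$.

By Lemma A.1(a), this variable is a sum of independent terms bounded by $C\sqrt{\beta_t}$. The classical Berry–Esseen theorem places it within $O(t^{-0.45})$ of the centered normal law with its own variance. Consequently
$$\big|\mathbb P\big(X_t\le\sqrt{\beta_t/2}\,\big)-\Phi(1)\big|\asymp t^{-0.1},$$
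which contradicts (c).

For (d), note that $2[\Xi_t]_{11}$ is the empirical variance of the $X_i-\xi_i$. Therefore
$$\mathbb E\big|2[\Xi_t]_{11}-1\big|\le\frac5t\sum_{i<t}\mathbb E|X_i|+\frac2t=O(t^{-0.45}).$$
Outside an event of probability $O(t^{-0.2})$, this empirical variance is within $t^{-0.25}$ of $1$. Studentizing thus changes the probability above by $O(t^{-0.2})$, so (d) fails too.

**Example 5.2 (Three moments when $q<2/3$).** In Example 5.1 take $1/2<q<2/3$. Let $\xi$ be symmetric with $\mathbb P(|\xi|>u)=u^{-p}$ for $u\ge1$, where $3<p<2/q$. Since $\mathbb E_tX_{t+1}^2\le(1-\beta_t)X_t^2+C\beta_t^2$, the Robbins–Siegmund theorem gives $X_t\to0$.

By Borel–Cantelli, $|\xi_t|>t^{1/p}$ infinitely often. Now $\beta_t|\xi_t|\le|X_t|+|X_{t+1}|$ and $1/p-q>-q/2$. Both rates for the iterates in part (b) therefore fail almost surely.

Each path lies in a compact set, but not in a deterministic one, so Assumption 3.1 is not literally met. The example does refute the argument for [NM, Lemma 4.5(a)]. That argument deduces the rate from convergent conditional covariances and bounded third moments, both of which hold here. It applies martingale strong laws to a sum whose weights depend on $t$, and such a sum need not be a martingale.

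## 6 Conclusion

One descent inequality and the recursion (7) suffice for the asymptotic theory of AI-StoSQP. Two questions remain. The first is whether deterministic compactness rescues the almost sure rate under three moments when $q\le2/3$. The second is whether the additional hypotheses of Theorem 4.5 can be removed.

## A Auxiliary Lemmas

Besides the strong law, Kronecker's lemma, $L^2$ martingale convergence and the Lindeberg–Feller theorem, we use the following standard facts. Facts (T2) and (T3) are in Petrov (1975, Chapter V) and serve only the Berry–Esseen statements.

**(T1) Robbins–Siegmund.** Let $a_t,b_t,c_t\ge0$ be adapted, with $\mathbb E_ta_{t+1}\le a_t-b_t+c_t$ and $\sum c_t<\infty$ almost surely. Then almost surely $a_t$ converges and $\sum b_t<\infty$.

**(T2) Esseen's inequality.** For every $T>0$,
$$d_K(X)\le C\int_{-T}^T\frac{|\mathbb Ee^{iuX}-e^{-u^2/2}|}{|u|}\,du+\frac CT.$$

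**(T3)** Let $X=\sum X_k$ have independent centered terms and variance one. With $L=\sum\mathbb E|X_k|^3$,
$$|\mathbb Ee^{iuX}-e^{-u^2/2}|\le16L|u|^3e^{-u^2/3}\qquad\text{for }|u|\le1/(4L).$$

**(T4)** For $a>0$, $\sup_z|\Phi(az)-\Phi(z)|\le\min(\frac12,|\log a|)\le|a^2-1|$.

A sequence of index $p$ satisfies $\log(r_{t+1}/r_t)=(p+o(1))/t$. It therefore equals $t^{p+o(1)}$, is eventually monotone if $p\ne0$, and is slow if $\sigma+p/\tilde\beta>0$. Indices add under products, and $\ell_t$ has index zero. Slowness is preserved by sums and by division by $\ell_t$. In particular, (6) makes $\beta_t$, $\sqrt{\beta_t}$, $\chi_t/\beta_t$ and $r_t^\star$ slow. Finally,
$$\frac1t\sum_{i<t}r_i=O(r_t)\qquad\text{if }r_t\text{ has index }p>-1,\tag{A.1}$$
because $t^ar_t$ eventually increases when $-p<a<1$.

For a symmetric $A$ with $\sigma I\preceq A\preceq I$, write
$$Q_{k,t}=\prod_{k<j<t}(I-\beta_jA),\qquad h_{k,t}=\sum_{k<j<t}\beta_j.$$
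Part (c) below is a form of the lemma of Chung (1954).

**Lemma A.1.** Let $r_t$ be slow.

(a) For some $b>0$ and all $0\le k<t$, we have $\|Q_{k,t}\|\,r_k\le Ce^{-bh_{k,t}}r_t$.

(b) For all $u>0$, we have $\sum_{k<t}\beta_ke^{-uh_{k,t}}\le C(\beta_t+1/u)$.

(c) If $a_t\ge0$ and $a_{t+1}\le(1-\sigma\beta_t+o(\beta_t))a_t+O(\beta_tr_t)$, then $a_t=O(r_t)$. The same holds with $o$ in place of $O$.

*Proof.* Let $b=\sigma-\sigma'$.

(a) For large $j$, $\|I-\beta_jA\|\,r_j/r_{j+1}\le e^{-b\beta_j}$. Multiply over $k<j<t$ and use $r_k\le Cr_{k+1}$. The finitely many early factors affect only $C$.

(b) For $k\le t-2$, we have $\beta_k\le C\beta_{k+1}=C(h_{k,t}-h_{k+1,t})$. These terms sum to at most $C\int_0^\infty e^{-uh}dh$. The remaining term is $\beta_{t-1}$.

(c) Let the last term be at most $L\beta_tr_t$ for large $t$. Then $x_t=a_t/r_t$ eventually satisfies $x_{t+1}\le(1-b\beta_t/2)x_t+2L\beta_t$. Subtracting $4L/b$ from both sides and using $\sum\beta_t=\infty$ gives $\limsup x_t\le4L/b$. ∎

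## B Proofs of Section 3

### B.1 Proof of Lemma 3.4

The pairs $(B,G)$ satisfying the bounds of Assumption 3.1 form a compact set, since the projector onto $\ker G$ is continuous at full rank. Each pair has an invertible KKT matrix: if $Bp+G^Tp'=0$ and $Gp=0$, then $p^TBp=0$, so $p=0$ and then $p'=0$. Hence $\|K_t^{-1}\|\le C$. As $\|\Pi\|\le1$, the moment bound follows from (2).

Independence of the sketches gives $\mathbb E_t\Pi(K_t,\zeta_t)=(I-\mathbb E_tP(K_tS))^\tau$, which lies between $0$ and $\rho^\tau I$.

For (5), put $P=P(KS)$ and $P'=P(K'S)$. The range of $K'K^{-1}P$ lies in that of $K'S$. Therefore
$$(I-P')P=(I-P')(K-K')K^{-1}P,$$
which has norm at most $\|K-K'\|\,\|K^{-1}\|$. Exchange $K$ and $K'$, transpose, and use $P-P'=(I-P')P-P'(I-P)$. ∎

### B.2 Proof of Lemma 3.5

Drop the index $t$. Put $g=\nabla_x\mathcal L$ and $(p,p')=-K^{-1}F$, so that $Bp+G^Tp'=-g$ and $Gp=-c$. Since
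$$\nabla\mathcal L_{\mu,\nu}=F+\mu(G^Tc,0)+\nu\nabla^2\mathcal L\cdot(g,0),\tag{B.1}$$
we obtain
$$\nabla\mathcal L_{\mu,\nu}^T(p,p')=-p^TBp+2c^Tp'-\mu\|c\|^2-\nu\|g\|^2+\nu g^T(\nabla_x^2\mathcal L-B)p.$$
Introduce
$$a=\Upsilon\|p\|,\qquad b=\|g\|,\qquad h=\frac{\|c\|}{\nu\sqrt{\gamma_G}},\qquad D^2=a^2+b^2+h^2\ge\|F\|^2.$$
Then $\|p'\|\le(a+b)/\sqrt{\gamma_G}$. Write $p=p_0+p_1$ with $p_0\in\ker G$ and $p_1\perp\ker G$. We have $\|p_1\|\le\nu h$, and so
$$p^TBp=p_0^TBp_0+p_1^TB(p+p_0)\ge\gamma_{RH}\|p\|^2-3\Upsilon\|p_1\|\|p\|\ge\nu(a^2-3ha).$$
Hence
$$\nabla\mathcal L_{\mu,\nu}^T(p,p')\le\nu\,(-a^2-b^2+ab+5ha+2hb-30h^2)\le-\tfrac\nu4D^2.$$
The last step uses $ab\le(a^2+b^2)/2$, $5ha\le a^2/4+25h^2$ and $2hb\le b^2/4+4h^2$.

By (2), $\mathbb E_tz_t=(I-\mathbb E_t\Pi)(p,p')$. We have $\|(p,p')\|\le3D/\sqrt{\gamma_G}$, and (B.1) gives $\|\nabla\mathcal L_{\mu,\nu}\|\le32\Upsilon D/\sqrt{\gamma_G}$. Sketching therefore adds at most $96\rho^\tau\Upsilon D^2/\gamma_G$, which is at most $\nu D^2/8$ by (3). ∎

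### B.3 Proof of Theorem 3.7

If $U$ has a Lipschitz gradient on $\mathcal Y$, Taylor's formula and $\mathbb E_t\|z_t\|^2\le C$ give
$$\mathbb E_tU(y_{t+1})\le U(y_t)+\beta_t\nabla U(y_t)^T\mathbb E_tz_t+C(\chi_t+\beta_t^2).$$

First take $U=\mathcal L_{\mu,\nu}-\min_{\mathcal Y}\mathcal L_{\mu,\nu}$. Lemma 3.5 and (T1) give $\sum\beta_t\|F(y_t)\|^2<\infty$.

Next take $U=\|F\|^2$. The middle term is at most $C\beta_t\|F(y_t)\|^2$, which we have just shown to be summable. By (T1), $\|F(y_t)\|^2$ converges. Its limit is zero because $\sum\beta_t=\infty$.

For the Hessian, let $N_t=\sum_{i<t}(\bar H_i-\nabla^2f(x_i))$. The Lipschitz property of $\nabla^2\mathcal L$ yields
$$\delta_t\le\frac{\|N_t\|}t+\frac Ct\sum_{i<t}\|e_i\|+C\|e_t\|+\omega_t,\tag{B.2}$$
with $e_t$ and $\delta_t$ as in Section 4. Under $(\mathrm H)$, $N_t$ is a martingale. Dividing its $i$-th increment by $\sqrt{(i+1)\ell_i^{1+\upsilon}}$ makes it bounded in $L^2$, hence convergent. Orthogonality and Kronecker's lemma give
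$$\mathbb E\|N_t\|^2\le Ct,\qquad\|N_t\|=o\Big(\sqrt{t\,\ell_t^{1+\upsilon}}\Big)\quad\text{a.s.}\tag{B.3}$$
Thus $\delta_t\to0$. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

On $\mathcal Y$ we have
$$\|F(y;\xi)-F(y';\xi)\|\le C(1+J(\xi))\|y-y'\|.\tag{C.1}$$
Along almost any fixed trajectory, $F(y_t;\cdot)$ therefore converges to $F(y^\star;\cdot)$ in $L^2$ and almost everywhere. So $F(y^\star;\xi)$ has mean $F(y^\star)=0$, and Fatou's lemma gives its moments.

By (5) and $K_t\to K^\star$, we have $\mathbb EP(K^\star S)\succeq\gamma_SI$. This gives the bounds on $A$. Telescoping the product $\Pi$ and using (5) also gives
$$\|M(K_t,\zeta)-M(K^\star,\zeta)\|\le C\delta_t\qquad\text{for every }\zeta.$$
Together with (C.1), this shows $\mathbb E_t\|z_t-\theta_t\|^2\le C\delta_t^2$. Moreover,
$$\mathbb E_tz_t=-\big(A(K^\star)^{-1}+O(\delta_t)\big)\big(K^\star e_t+O(\|e_t\|^2)\big)=-Ae_t+O(\delta_t\|e_t\|),$$
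with deterministic constants. Both bounds in (8) now follow from
$$R_t=\beta_t(z_t-\theta_t+Ae_t)+(\bar\alpha_t-\beta_t)z_t.\qquad∎$$

### C.2 Proof of Lemma 4.2

Let $\hat v_t=v_t\mathbf 1\{\|v_t\|\le r_t/\ell_t\}$ and $m_t=\hat v_t-\mathbb E_t\hat v_t$. Since $\mathbb E_t\|v_t\|^2\le C\beta_t^2$ and $r_t^2\ge\beta_t\ell_t$,
$$\|\mathbb E_t(v_t-\hat v_t)\|\le C\beta_t^2\ell_t/r_t\le C\beta_tr_t.\tag{C.2}$$

We first bound $U_t=\sum_{k<t}Q_{k,t}m_k$. Fix $t$ and a unit vector $w$. The variables $X_k=(\ell_t/r_t)\,w^TQ_{k,t}m_k$ are martingale differences in $k$. Lemma A.1(a), applied to $r_k/\ell_k$ and to $\sqrt{\beta_k}$, gives
$$|X_k|\le C,\qquad\mathbb E_kX_k^2\le C\ell_t\,\beta_ke^{-bh_{k,t}}.$$
On a bounded interval, $e^x\le1+x+Cx^2$. Successive conditioning and Lemma A.1(b) then give $\mathbb E\exp(\sum_kX_k)\le e^{C_1\ell_t}$ for a constant $C_1$. Hence
$$\mathbb P\big(w^TU_t>(C_1+2)r_t\big)\le(t+2)^{-2}.$$
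Borel–Cantelli, applied to the signed coordinate vectors, shows that $U_t=O(r_t)$ almost surely.

For large $t$ we have $v_t=\hat v_t=m_t+\mathbb E_tv_t-\mathbb E_t(v_t-\hat v_t)$. Using (7), (8), (C.2), $\delta_t\to0$ and $\chi_t\le\beta_tr_t$, we get
$$e_{t+1}-U_{t+1}=(I-\beta_tA)(e_t-U_t)+o(\beta_t)\|e_t\|+O(\beta_tr_t).$$
Since $\|e_t\|\le\|e_t-U_t\|+O(r_t)$, Lemma A.1(c) applies pathwise to $\|e_t-U_t\|$. ∎

### C.3 Proof of Theorem 4.3

Put $q=|\beta|$.

*Case 1: $(\mathrm G_p)$ holds with $p>2/q$.* Markov's inequality gives $\mathbb P(\|v_t\|>r_t^\star/\ell_t)\le C(\beta_t\ell_t)^{p/2}$. This is summable, so Lemma 4.2 applies with $r_t=r_t^\star$.

*Case 2: $q>2/3$.* Under $(\mathrm G_3)$ this is covered by Case 1. With only two moments, we use the fact that compactness bounds the noise.

We have $\beta_s\|z_s\|\le\|v_s\|\le\operatorname{diam}\mathcal Y$. Average (2) over $\zeta_s$ and use $I-\mathbb E_s\Pi\succeq\sigma I$ to get $\|F(y_s;\xi_s)\|\le C/\beta_s$ almost surely. For $t\ge s$, the pair $(y_s,\xi_t)$ has the same law as $(y_s,\xi_s)$. By (C.1), almost surely for all $s\le t$,
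$$\|v_t\|\le C\beta_t\big(1/\beta_s+(1+J(\xi_t))\|y_t-y_s\|\big).\tag{C.3}$$
Also $J(\xi_t)=O(\sqrt t)$ almost surely, by $(\mathrm H^+)$ and Borel–Cantelli.

Since $q>2/3$, we can choose $a$ with $1/q-1<a<1/2$. Take $s=\lceil t^a\rceil$. Fix an integer $N$ such that
$$1/N<\min\big\{(1/2-a)q,\ ((1+a)q-1)/2\big\}.$$
For $0\le j\le N$, put $r_t^{(j)}=r_t^\star+(t+1)^{-j/(2N)}$. These sequences are slow by (6). We show by induction that $\|e_t\|=O(r_t^{(j)})$, which is trivial for $j=0$.

Assume the bound for some $j<N$. We have $r_t^{(j)}=t^{-p+o(1)}$ with $0\le p\le q/2$. Therefore $\|y_t-y_s\|\le t^{(1-a)q/2+o(1)}r_t^{(j)}$. By (C.3), for large $t$,
$$\|v_t\|\le\Big(t^{-(1/2-a)q+o(1)}+t^{(1-(1+a)q)/2+o(1)}\Big)r_t^{(j)}\le t^{-1/N}r_t^{(j)}\le r_t^{(j+1)}/\ell_t.$$
Lemma 4.2 completes the induction. Finally, $r_t^{(N)}=O(r_t^\star)$.

*The Hessian.* The sequence $\sqrt{\beta_t\ell_t}$ has index at least $-1/2$. The sequence $\chi_t/\beta_t$ either has index at least $-1/2$ or is $O(\sqrt{\beta_t})$. So (A.1) gives $t^{-1}\sum_{i<t}r_i^\star=O(r_t^\star)$. Insert this and (B.3) into (B.2). ∎

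### C.4 Proof of Theorem 4.4

Put $\varepsilon_t=\sqrt{\beta_t}+\omega_t$ and $\varepsilon_t'=\varepsilon_t+\chi_t\beta_t^{-3/2}$. By (6) and (9), both tend to zero and $\sqrt{\beta_t}\,\varepsilon_t$ is slow.

**Localization.** Expand $\|e_k+v_k\|^2$ and use (7) and (8):
$$\mathbb E_k\|e_{k+1}\|^2\le(1-2\sigma\beta_k+C\beta_k\delta_k)\|e_k\|^2+C\chi_k\|e_k\|+C\beta_k^2.$$
By (9), $C\chi_k\|e_k\|\le\frac\sigma2\beta_k\|e_k\|^2+C\beta_k^2$. So there is $\epsilon>0$ such that the right side is at most $(1-\sigma\beta_k)\|e_k\|^2+C\beta_k^2$ whenever $\delta_k\le\epsilon$.

Fix $k_0$, and let $I_k$ be the indicator that $\delta_j\le\epsilon$ for all $k_0\le j\le k$. It is nonincreasing in $k$ and known before iteration $k$. We obtain
$$\mathbb E\,I_k\|e_k\|^2\le C\beta_k,\qquad\mathbb E\,I_k\delta_k^2\le C\varepsilon_k^2,\tag{C.4}$$
where $C$ may now depend on $k_0$. The first bound follows from Lemma A.1(c). The second follows from the first by Minkowski's inequality in (B.2), together with (B.3) and (A.1).

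**The remainder.** Fix $w$ and $t$, and define for $k<t$
$$Y_k=\beta_t^{-1/2}\beta_k\,w^TQ_{k,t}\theta_k,\qquad Z_k=\beta_t^{-1/2}I_k\,w^TQ_{k,t}R_k.$$
Lemma A.1(a) gives $\|Q_{-1,t}\|\le C\beta_t$. On the event that all $I_k$ equal one, (7) therefore gives
$$\beta_t^{-1/2}w^Te_t=\sum_kY_k+\sum_kZ_k+O(\sqrt{\beta_t}),\tag{C.5}$$
where the last term is deterministic.

Apply Lemma A.1(a) to $\beta_k$, $\sqrt{\beta_k}$, $\sqrt{\beta_k}\,\varepsilon_k$ and $\chi_k/\beta_k$, with a common $b$. Put $\pi_k=\beta_ke^{-bh_{k,t}}$, so that $\sum_k\pi_k\le C$. With (8), (C.4) and Cauchy–Schwarz, we get
$$Y_k^2\le C\min(\beta_t,\pi_k)\|\theta_k\|^2,\qquad\mathbb EZ_k^2\le C\pi_k\varepsilon_t^2,\qquad\mathbb E|\mathbb E_kZ_k|\le C\pi_k\varepsilon_t'.\tag{C.6}$$
By orthogonality of martingale differences,
$$\mathbb E\Big|\sum_kZ_k\Big|\le\sum_k\mathbb E|\mathbb E_kZ_k|+\Big(\sum_k\mathbb EZ_k^2\Big)^{1/2}\le C\varepsilon_t'\to0.$$
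Since $\delta_k\to0$ almost surely, the probability that all $I_k$ equal one tends to one as $k_0\to\infty$. Hence $\beta_t^{-1/2}w^Te_t-\sum_kY_k\to0$ in probability.

**The independent sum.** The $Y_k$ are independent and centered, with total variance $w^TV_tw/\beta_t$. By (10), $W_t=V_t-\beta_t\Xi^\star$ satisfies
$$W_{t+1}=(I-\beta_tA)W_t(I-\beta_tA)+(\beta_t-\beta_{t+1}+\kappa\beta_t^2)\Xi^\star+\beta_t^3A\Xi^\star A.$$
The last two terms are $o(\beta_t^2)$ by (4). Lemma A.1(c) then gives $V_t/\beta_t\to\Xi^\star$.

For every $\eta>0$, (C.6) gives
$$\sum_k\mathbb E\big[Y_k^2\,\mathbf 1\{|Y_k|>\eta\}\big]\le C\,\mathbb E\big[\|\theta_0\|^2\,\mathbf 1\{C\beta_t\|\theta_0\|^2>\eta^2\}\big]\to0.$$
The Lindeberg–Feller theorem and the Cramér–Wold device finish the proof. ∎

### C.5 Proof of Theorem 4.5

The mean-square hypothesis gives (C.4)–(C.6) with $I_k\equiv1$. Let $t$ be large, and write $s_k=\mathbb EY_k^2$, $\phi_k(u)=\mathbb Ee^{iuY_k}$ and $h_k=h_{k,t}$.

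The $L^2$ and $L^3$ norms are equivalent on the finite-dimensional space of linear functions of $\theta_0$. Thus $\mathbb E|Y_k|^3\le Cs_k^{3/2}\le C\sqrt{\beta_t}\,s_k$. For a small constant $c_0>0$, Taylor's formula gives
$$|\phi_k(u)|\le e^{-u^2s_k/4}\qquad\text{for }|u|\le T:=c_0/\sqrt{\beta_t}.$$

When $h_j\le1$, we have $\|Q_{j,t}-I\|\le h_j$ and $\beta_j\ge\beta_t$. As $w^T\Gamma w>0$, there are $h^\circ,c_1>0$ such that $s_j\ge4c_1\beta_j$ whenever $h_j\le h^\circ$. Hence
$$\sum_{j>k}s_j\ge4c_1\min(h_k,h^\circ).$$
In particular, the total variance stays bounded away from zero.

Following Lindeberg's replacement scheme, we remove the $Z_k$ one at a time, starting with the last. Each $Y_j$ is independent of all earlier iterations, so
$$\Big|\mathbb Ee^{iu\sum(Y_k+Z_k)}-\prod_k\phi_k(u)\Big|\le\sum_k\mathbb E\big|\mathbb E_k[e^{iuY_k}(e^{iuZ_k}-1)]\big|\prod_{j>k}|\phi_j(u)|.$$
Use $|e^{iuY}(e^{iuZ}-1)-iuZ|\le u^2(|YZ|+Z^2)$ and (C.6). For $|u|\le T$, the right side is at most
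$$C(|u|\varepsilon_t'+u^2\varepsilon_t)\sum_k\pi_k\big(e^{-c_1u^2h_k}+e^{-c_1u^2h^\circ}\big)\le C\,\frac{|u|\varepsilon_t'+u^2\varepsilon_t}{1+u^2}.$$
The last inequality uses Lemma A.1(b) and $\beta_t\le C/(1+u^2)$.

Dividing by $|u|$ and integrating over $[-T,T]$ gives $O(\varepsilon_t'+\varepsilon_t\ell_t)$. Fact (T3) applies to the standardized sum of the $Y_k$ with $L=O(\sqrt{\beta_t})$, after decreasing $c_0$ if necessary. By (T2), the Kolmogorov distance from $\sum(Y_k+Z_k)$ to $\mathcal N(0,w^TV_tw/\beta_t)$ is then $O(\varepsilon_t'+\varepsilon_t\ell_t)$.

The shift in (C.5) adds $O(\sqrt{\beta_t})$. By (T4), changing the variance to $w^T\Xi^\star w$ adds $O(\|V_t/\beta_t-\Xi^\star\|)$. ∎

### C.6 Proof of Theorem 4.6

By the strong law and $e_i\to0$,
$$\frac1t\sum_{i<t}\|\bar g_i-\nabla f(x^\star;\xi_i)\|^2\le\frac1t\sum_{i<t}J(\xi_i)^2\|e_i\|^2\to0.$$
So $\hat\Sigma_t$ has the same limit as the empirical covariance of the i.i.d. vectors $\nabla f(x^\star;\xi_i)$. With $K_t\to K^\star$, this gives $\Xi_t\to\Xi_\infty$.

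Write $\Pi=\Pi(K^\star,\zeta)$, so that $\Gamma=\mathbb E[(I-\Pi)\Omega^\star(I-\Pi)^T]$. Averaging the innermost projector in $\Pi\Pi^T$, and repeating $\tau$ times, gives $\mathbb E\,\Pi\Pi^T\preceq\rho^\tau I$. Also $\|\mathbb E\Pi\|=\|I-A\|\le\rho^\tau$. Hence $\|\Gamma-\Omega^\star\|\le3\rho^\tau\|\Omega^\star\|$. By (10),
$$(2+\kappa)(\Xi^\star-\Xi_\infty)=\Gamma-\Omega^\star+(I-A)\Xi^\star+\Xi^\star(I-A).$$
Since $2+\kappa\ge1$, the number $D=\|\Xi^\star-\Xi_\infty\|$ satisfies
$$D\le3\rho^\tau\|\Omega^\star\|+2\rho^\tau(D+\|\Omega^\star\|).$$
With (3), this gives $D\le6\rho^\tau\|\Omega^\star\|$.

Finally, put $a^2=w^T\Xi_\infty w/w^T\Xi^\star w$. Then $|a^2-1|$ is at most the claimed bound. If $a=0$, that bound is at least one and there is nothing to prove. If $a>0$, Theorem 4.4 and Slutsky's lemma show that the distribution function of the studentized error converges to $\Phi(a\,\cdot)$. The convergence is uniform because the limit is continuous, and (T4) concludes the proof. ∎
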